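# Limits of correcting nonresponse bias with callback data under a bounded latent factor

Claude

*Autonomous unpublished manuscript*

## Abstract

Turnout estimates can be corrected with callback data by assuming that voting has the same effect on response in two consecutive calls. Li et al. (2025) justify this stableness of resistance as an approximation to a logistic discrete choice model with an unmeasured factor. We determine how much bias $K$ calls can remove in that model when the call intercepts and the law of the factor are unknown, and the factor shifts the log odds of response by at most $\eta$.

For fixed $K\ge2$ and almost every sequence of response rates, the minimax error from $n$ sampled units has exact order $n^{-1/2}+\eta^{\lceil K/2\rceil+1}$. Thus a third call improves the order and a fourth does not. Every call gains an order if and only if the conditional response rates of calls $2,\dots,K$ form a geometric progression, and an explicit estimator then attains $n^{-1/2}+\eta^K$. For certain other response rates, no number of calls raises the exponent in such an error bound above three. If voting also affects response directly, the exponent is $\lfloor K/2\rfloor+1$, locally around almost every parameter value.

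## 1 Introduction

Election surveys overstate turnout partly because nonvoters are harder to recruit. Callback data, which record the contact at which each person answered, make this visible. In the American National Election Studies follow-up analyzed by Li et al. (2025), turnout is 87.9% among first-call respondents and 81.9% among second-call respondents. More than half of that sample never answered, so a correction must carry this trend a long way.

Early methods extrapolate across response waves or substitute late respondents for nonrespondents (Armstrong and Overton, 1977; Lin and Schaeffer, 1995). Others give the latent response propensity a parametric law (Potthoff et al., 1993; Peress, 2010). Alho (1990) assumed a common logistic slope across calls. Miao et al. (2025) showed that two calls identify the outcome distribution under stableness of resistance (SOR), that is, equal odds ratios between outcome and response in the two calls. Li et al. (2025) extended this to missing covariates by using a census.

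Li et al. also gave SOR a behavioral basis. In their discrete choice model an unmeasured factor, such as political interest, drives both voting and response, and a numerical example shows that SOR holds approximately. They do not bound the resulting error or ask whether another method could do better. Powers and Eltinge (2008) examined particular callback estimators under moderate misspecification, and Wang et al. (2026) list misspecified callback models as a topic for future work. We know of no previous minimax analysis of this model.

This article gives matching lower and upper bounds for a binary outcome, a fixed number $K$ of calls, and a latent effect bounded by $\eta$. With two calls and an unrestricted relation between outcome and factor, SOR has the smallest possible worst-case bias as $\eta\to0$, including the constant in front of $\eta^2$. Three calls reduce the bias to order $\eta^3$. After that, for almost every sequence of response rates, each further order costs two calls. The cost falls to one call when the response rates of the reminders are geometric, while certain other rates stop all progress in the error exponent.

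The closest mathematical precedent is Davezies et al. (2021), who bound average effects in the fixed effects logit model through a moment problem. Their common parameters are identified. Here the call intercepts are confounded with the law of the factor, which causes the loss of about half the orders. We borrow small-heterogeneity expansions (Chesher and Santos Silva, 2002) and, for Theorem 1(i), Chebyshev moment matching (Wu and Yang, 2019).

## 2 Callback data and the discrete choice model

Let $Y\in\{0,1\}$ indicate voting and let $\theta=E(Y)$. Let $R_k=1$ if a unit has answered by call $k$, with $R_0=0$, and let $f$ denote probabilities. We observe $n$ independent copies of $(R_KY,R_1,\dots,R_K)$, whose law we denote by $P$.

**Assumption 1 (Latent stableness).** There is an unobserved $C$ with $|C|\le\eta$ such that
$$f(R_k=1\mid R_{k-1}=0,Y,C)=\operatorname{expit}(\alpha_k+C),\qquad k=1,\dots,K.$$
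The intercepts $\alpha_k$ and the joint law of $(Y,C)$ are unknown.

**Example 1.** In Section S1.1 of Li et al. (2025), a unit votes or responds when the corresponding utility is positive. Utilities are linear in an unmeasured factor and have independent logistic errors. Extend their two calls to $K$ calls with a common loading, and let $C$ be the loading times the factor. For a bounded factor, this gives Assumption 1 together with the *logistic outcome equation* $f(Y=1\mid C)=\operatorname{expit}(\beta_0+\beta_1C)$.

Call $q_k=f(R_k=1\mid R_{k-1}=0)$ the *yield* of call $k$, and put $S_k=f(R_k=0)$. For $q\in(0,1)^K$, let $\mathcal P_K(q,\eta)$ be the set of populations with yields $q$ that satisfy Assumption 1. Define
$$W_K=\sup\{|\theta-\theta'|:P=P'\},\qquad \mathcal R_K=\inf_{\hat\theta}\sup E|\hat\theta-\theta|,$$
with suprema over $\mathcal P_K(q,\eta)$. Thus $W_K$ is the largest width of an identified set, and $\mathcal R_K\ge W_K/2$ at every sample size. Unless stated otherwise, the constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $K$ and $q$, uniformly over $n\ge1$ and $0<\eta\le1$.

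We work within one census cell. The orders below extend to finitely many cells that each satisfy the hypotheses, with known shares $f(x)>0$ and covariates missing for nonrespondents. The upper bounds need only root-$n$ estimates of the within-cell probabilities, which respondent frequencies divided by $f(x)$ supply. The lower bounds follow by perturbing one cell.

## 3 Methodology

### 3.1 Limits of identification

Let $\theta_{\rm sor}$ be the turnout obtained by imposing SOR on the first two calls, as in Theorem 1 of Li et al. (2025). It uses only those calls, however many were made. Let $T_K$ be the Chebyshev polynomial of degree $K$.

**Theorem 1.** *Under Assumption 1, the following hold for all yields.*

*(i) For every $K\ge1$ and $\eta>0$, $W_K\ge S_K/T_K(\coth\eta)$.*

*(ii) Over populations with $0<\theta<1$,*
$$\sup|\theta_{\rm sor}-\theta|=S_2\eta^2/4+O(\eta^3).$$
*No function of the observed law of two calls has a smaller leading constant.*

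Any improvement on SOR at leading order must therefore come from further calls. The main result says how much they provide.

**Theorem 2.** *Let $K\ge2$ and $r=\lceil K/2\rceil+1$. Under Assumption 1, for all yields $q$ outside the zero set of a nonzero polynomial,*
$$W_K\asymp\eta^{r},\qquad \mathcal R_K\asymp n^{-1/2}+\eta^{r}.$$
*The lower bounds hold even if the logistic outcome equation is imposed.*

All proofs are in the Supplementary Material. A parameter count suggests the exponent. Each further power of $\eta$ introduces two unknowns: a covariance of $Y$ with a power of the factor, and a moment of the factor itself.

The second unknown matters only because the intercepts are unknown. With known intercepts, the data would determine $E(Ye^{jC}\mid R_K=0)$ for $1\le j\le K$. They would then determine nonrespondent turnout up to $E\{Y(1-e^C)^K\mid R_K=0\}=O(\eta^K)$.

### 3.2 Estimation methods

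#### 3.2.1 Minimum distance

Let $\hat P$ be the vector of observed frequencies. Among all populations satisfying Assumption 1, choose one whose observed law minimizes the distance to $\hat P$ to within $1/n$, and report its turnout. This estimator uses $\eta$ but not $q$, and it attains the rate in Theorem 2.

#### 3.2.2 Extrapolation across calls

The parameter count fails for special yields. Let $\bar y_k$ be the turnout among those who answer at call $k$. For a sequence $x$ indexed by calls, put $(\nabla x)_k=(x_k-x_{k-1})/q_k$, and define
$$\theta_{\rm ext}=\sum_{k=1}^K S_{k-1}q_k\bar y_k+S_K\sum_{j=0}^{K-1}(\nabla^j\bar y)_K.\tag{1}$$
The term $j=0$ replaces nonrespondents by the last respondents, and the other terms correct this substitution. Let $\hat\theta_{\rm ext}$ be the plug-in estimate, truncated to $[0,1]$ and set to $1/2$ when undefined. Since (1) is linear in the outcome, one set of weights serves all questionnaire items.

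**Theorem 3.** *Suppose Assumption 1 holds.*

*(i) If $q_2,\dots,q_K$ is a geometric progression, which is automatic for $K\le3$, then $W_K\asymp\eta^K$ and $\mathcal R_K\asymp n^{-1/2}+\eta^K$. The estimator $\hat\theta_{\rm ext}$ attains this rate.*

*(ii) If $K\ge4$ and $q_2,\dots,q_{K-1}$ is geometric but $q_2,\dots,q_K$ is not, then $W_K\asymp\eta^{K-1}$. Hence the first $k$ calls give $W_k\asymp\eta^k$ for every $k\le K$ if and only if $q_2,\dots,q_K$ is geometric.*

*(iii) Let $K\ge3$. For all yields, $\mathcal R_K\lesssim n^{-1/2}+\eta^3$. If*
$$q_k=\bar q\,(1-S_\infty/S_k),\qquad k=2,\dots,K,\tag{2}$$
*for constants $\bar q\in(0,1)$ and $S_\infty\in(0,S_1)$, then $\mathcal R_K\gtrsim\eta^3$ whenever $n\le\eta^{-8}$. For these yields, no bound $\mathcal R_K\lesssim n^{-1/2}+\eta^{s}$ with $s>3$ holds.*

*All these lower bounds hold even if the logistic outcome equation is imposed.*

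Yields satisfying (2) exist for every $K$, because $S_k=S_{k-1}\{1-\bar q(1-S_\infty/S_k)\}$ has a root in $(S_\infty,S_{k-1})$. They describe fieldwork whose nonresponse rate levels off at $S_\infty$.

As an illustration of (i) and (ii), reminders with yields 20%, 10% and 5% give $W_4\asymp\eta^4$. Raising the last yield to 8% gives $W_4\asymp\eta^3$.

### 3.3 A direct effect of voting on response

Under Assumption 1, all nonignorability disappears as $\eta\to0$. To allow strong nonignorability, consider
$$f(R_k=1\mid R_{k-1}=0,Y,C)=\operatorname{expit}(\alpha_k+\gamma Y+C),\qquad |C|\le\eta,\tag{3}$$
with $\gamma$ unknown. At $\eta=0$ this is SOR across all calls.

**Example 2.** Li et al. (2025) apply SOR both to turnout and to a three-level outcome: no vote, a vote for Trump, or another vote. Suppose it holds for the latter, with log odds ratio $\gamma_T$ between the two kinds of voter. Then turnout obeys (3) with $K=2$ and $\eta=|\gamma_T|/2$.

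In either turnout group, the first-call odds of response divided by the second-call odds equal
$$e^{\alpha_1-\alpha_2}\left[1+\frac{\operatorname{var}(\omega)}{E(\omega)\{1+E(\omega)\}}\right].$$
Here $\omega$ is a unit's second-call odds, and the moments are taken among that group's nonrespondents. The variance is zero for nonvoters, and it is positive for voters if $\gamma_T\neq0$. So SOR holds for both outcomes only if $\gamma_T=0$.

**Theorem 4.** *Let $K\ge2$. Almost every point $(\theta^0,\gamma^0,\alpha^0)$ has a neighborhood $\mathcal N$ with the following property. Define $W_K$ and $\mathcal R_K$ over the populations satisfying (3) with $(\theta,\gamma,\alpha)\in\mathcal N$. Then, for all sufficiently small $\eta$,*
$$W_K\asymp\eta^{\lfloor K/2\rfloor+1},\qquad \mathcal R_K\asymp n^{-1/2}+\eta^{\lfloor K/2\rfloor+1},$$
*with constants depending on $K$ and the point.*

**Table 1.** Largest $s$ for which $\mathcal R_K\lesssim n^{-1/2}+\eta^s$.

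| Number of calls | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|
| Assumption 1, almost every $q$ | 2 | 3 | 3 | 4 | 4 | 5 | 5 |
| Assumption 1, geometric yields | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
| Assumption 1, yields (2) | 2 | 3 | 3 | 3 | 3 | 3 | 3 |
| Model (3), near almost every point | 2 | 2 | 3 | 3 | 4 | 4 | 5 |

## 4 Discussion

When the latent effect is small, the results support SOR for two-call surveys such as the one studied by Li et al. (2025). They also limit what longer fieldwork can achieve. Under Assumption 1, uniform root-$n$ accuracy requires $\eta\lesssim n^{-1/4}$ with two calls. For almost all yields, it requires $\eta\lesssim n^{-1/6}$ with three or four calls and $\eta\lesssim n^{-1/8}$ with five or six.

These are statements about orders for fixed $K$ and $q$. The constants can be large, in particular because (1) divides repeatedly by the yields, and we have not studied numerical performance. Unbounded factors, growing $K$, and the transition between nearly geometric and exactly geometric yields are not covered.

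# Supplementary Material

Errors are at most one and the classes increase with $\eta$, so it suffices to prove the order statements for small $\eta$. We use two standard facts.

- **Two-point bound** (Tsybakov, 2009, Theorem 2.2). If two populations have turnouts differing by $d$ and $n\,\mathrm{KL}(P,P')\le\kappa$, then every estimator has expected error at least $de^{-\kappa}/8$ under one of them.
- **Elimination** (Shafarevich, 2013, Chapter 1, Section 5.2). The projection to $\mathbb C^K$ of a Zariski closed subset of $\mathbb C^K\times\mathbb P^{j-1}$ is Zariski closed.

Taking $C=0$ and varying $\theta$ by a small multiple of $n^{-1/2}$ gives $\mathcal R_K\gtrsim n^{-1/2}$ in every class considered.

## S1 A representation of the observed data

Index the calls backward by $p_t=q_{K+1-t}$. Let $\mu$ be the law of $(Y,C)$ given $R_K=0$, and put
$$\psi=E_\mu(Y),\quad \epsilon=\frac{e^C}{E_\mu(e^C)}-1,\quad c_l=\operatorname{cov}_\mu(Y,\epsilon^l),\quad v_i=E_\mu(\epsilon^i).$$
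Then $v_1=0$. For small $\eta$ we have $|\epsilon|\le3\eta$, so $|c_l|,|v_l|\le(3\eta)^l$. Write $v=(v_2,\dots,v_K)$.

Let $L_t$ be the density with respect to $\mu$ of the law of $(Y,C)$ given $R_{K-t}=0$. Assumption 1 gives $L_t=(1-p_t)(1+e^{\alpha_{K+1-t}+C})L_{t-1}$. The constraint $E_\mu(L_t)=1$ eliminates the intercept:
$$L_0=1,\qquad L_t=L_{t-1}\Big\{1-p_t+p_t\frac{1+\epsilon}{\zeta_t}\Big\},\qquad \zeta_t=1+E_\mu(\epsilon L_{t-1}).\tag{S.1}$$
Conversely, every $\mu$ with $|C|\le\eta$ defines a member of $\mathcal P_K(q,\eta)$ through (S.1).

Define
$$b(t)=f(Y=1,R_K=1\mid R_{K-t}=0),\qquad g(t)=1-\prod_{s\le t}(1-p_s),$$
and regard functions of $t=1,\dots,K$ as vectors. Given $q$, the vector $b$ and the law $P$ are affine functions of each other. Moreover,
$$\theta=b(K)+S_K\psi,\qquad b(t)=\psi g(t)+\operatorname{cov}_\mu(Y,L_t).$$

By induction, $L_t=\sum_{l=0}^tH_l(t;v)\epsilon^l$, where the $H_l$ are rational in $v$ and smooth near $v=0$. Hence
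$$b=\psi g+\sum_{l=1}^Kc_lH_l(v).\tag{S.2}$$

At $v=0$ all $\zeta_t$ equal one. So $H_l(t;0)=e_l(t)$, the $l$th elementary symmetric polynomial in $p_1,\dots,p_t$. Let $\mathcal E_m=\operatorname{span}(e_1,\dots,e_m)$.

We have $e_l(t)=0$ for $t<l$, $e_l(l)\ne0$, and $g=e_1-e_2+e_3-\cdots$. For $m\le K$, each of the families $\{e_1,\dots,e_m\}$ and $\{g,e_1,\dots,e_{m-1}\}$ is therefore linearly independent on $t\le m$. We call this *triangularity*.

Since $\zeta_s=1+\sum_{l\ge1}H_l(s-1;v)v_{l+1}$, we have $\partial\zeta_s/\partial v_i=e_{i-1}(s-1)$ at $v=0$. At that point, (S.1) gives
$$\frac{\partial L_t}{\partial v_i}=-(1+\epsilon)\sum_{s\le t}p_se_{i-1}(s-1)\prod_{u\le t,\,u\ne s}(1+p_u\epsilon).$$
Write $p_A=\prod_{s\in A}p_s$. Call a pair $A,B\subset\{1,\dots,t\}$ *admissible* if $|A|=i$, $|B|=l$ and $\max A\notin B$. Comparing coefficients of $\epsilon^l$ yields
$$\frac{\partial H_l}{\partial v_i}(0)=-w_{l,i},\qquad w_{l,i}=\tau_{l,i}+\tau_{l-1,i},\qquad \tau_{l,i}(t)=\sum_{\text{admissible}}p_Ap_B.\tag{S.3}$$

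For two populations with the same yields, mark the second by a prime and let $\delta$ denote first minus second. Equations (S.2) and (S.3) give
$$\delta b=\delta\psi\,g+\sum_l\delta c_l\{e_l+O(\eta^2)\}-\sum_{i\ge2}\delta v_i\sum_lc'_l\{w_{l,i}+O(\eta^2)\}.\tag{S.4}$$

## S2 Three lemmas

For $K\ge2$, let $r=\lceil K/2\rceil+1$. Then $r\le K$ and $2r-3\le K\le2r-2$.

**Lemma S.1.** *For $p$ outside the zero set of a nonzero polynomial, both of the following hold.*

*(a) The vectors $e_1,\dots,e_r$ and $w_{1,i}$, $2\le i\le K-r+1$, form a basis of $\mathbb R^K$.*

*(b) For every $1\le j\le r-3$ and every nonzero $a\in\mathbb R^j$, the vectors $g,e_1,\dots,e_{r-1}$ and $\sum_{l\le j}a_lw_{l,i}$, $2\le i\le r-1-j$, are linearly independent.*

*Proof.* Work over $\mathbb C$. Failure of (a) is the vanishing of a determinant. Failure of (b) is the vanishing of all maximal minors, which are polynomial in $p$ and homogeneous in $a$. By elimination, the set of $p$ at which either statement fails is Zariski closed. It therefore suffices to find one $p\in\mathbb C^K$ at which both hold.

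Take $p_r=2$ and $p_t=1$ for $t\ne r$. Triangularity holds here because no $p_t$ is zero. Also,
$$p_Ap_B=p_{A\cup B}+2\cdot1(r\in A\cap B).$$
The number of admissible pairs with a given union depends only on the size of that union. So the sum of $p_{A\cup B}$ over admissible pairs lies in $\mathcal E_{l+i}$.

Admissible pairs with $r\in A\cap B$ require $t\ge\max A>r$. For $t>r$, there are $\binom{t-1}{i-1}-\binom{r-1}{i-1}$ choices of $A$, and then $\binom{t-2}{l-1}$ choices of $B$. Pascal's rule gives the factorization
$$w_{l,i}(t)\equiv2\cdot1(t>r)\binom{t-1}{l-1}\left\{\binom{t-1}{i-1}-\binom{r-1}{i-1}\right\}\pmod{\mathcal E_{l+i}}.\tag{S.5}$$

Consider a vanishing linear combination in (b), with coefficients $\beta_i$ on the last group of vectors. Put
$$Q(t)=\sum_la_l\binom{t-1}{l-1},\qquad V(t)=\sum_i\beta_i\left\{\binom{t-1}{i-1}-\binom{r-1}{i-1}\right\}.$$
By (S.5), the combination is an element of $\operatorname{span}(g,\mathcal E_{r-1})$ plus $2\cdot1(t>r)Q(t)V(t)$. Restricting to $t\le r$ and using triangularity shows that the first part is zero.

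Since $V(r)=0$, the polynomial $QV$ vanishes at $r,\dots,K$. These are at least $r-2$ points, while $\deg(QV)\le(j-1)+(r-2-j)=r-3$. As $Q\neq0$, we get $V=0$. Thus all $\beta_i$ vanish, and so do the other coefficients.

For (a), argue in the same way with $\mathcal E_r$ and $Q=1$, noting that $1+i\le K-r+2\le r$. Now $V$ has degree at most $K-r$ and has $K-r+1$ zeros. ∎

**Lemma S.2.** *Let $m\le K$. If $e_1,\dots,e_m$ and $w_{1,i}$, $2\le i\le m-1$, span $\mathbb R^K$, then $W_K\gtrsim\eta^m$, even under the logistic outcome equation.*

*Proof.* Put $h=\eta/2$. Under $\mu$, let $U\in[-1,1]$ have mean zero, and set
$$C=\log(1+hU),\qquad f(Y=1\mid C)=\operatorname{expit}(C/h)=:\varphi_h(U).$$
Then $|C|\le\eta$ and $\epsilon=hU$. The outcome equation also holds in the whole population, because $L_K$ depends only on $C$. Let the base population have $U$ uniform. Its first covariance satisfies $c_1^0\asymp h$.

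As $h\to0$, $\varphi_h$ tends uniformly to $\operatorname{expit}$, which is not a rational function. Hence the Gram matrix of the functions $u^i$ and $u^i\varphi_h(u)$, $0\le i\le K$, on $[-1,1]$ has a uniformly bounded inverse for small $h$.

By adding a small linear combination of these functions to the density $1/2$, we can change their integrals by any prescribed small amounts. In doing so we can keep the density positive, with mass one and mean zero. So, for some $\kappa>0$ independent of $h$, every change satisfying
$$|\delta\psi|\le\kappa,\qquad|\delta c_l|\le\kappa h^l,\qquad|\delta v_i|\le\kappa h^i\tag{S.6}$$
is realized by a population of this form.

Choose $I\subset\{2,\dots,m-1\}$ so that the matrix $J$ with columns $e_l$ $(l\le m)$ and $-w_{1,i}$ $(i\in I)$ is invertible. Vary only the coordinates
$$\xi=\big((\delta c_l)_{l\le m},\ (c_1^0\,\delta v_i)_{i\in I}\big)$$
in a ball of radius $\kappa'h^m$. For small $\kappa'$, these changes satisfy (S.6), because $|\delta v_i|=O(\kappa'h^{m-1})$ and $i\le m-1$.

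Let $F(\xi)$ be the resulting change in $\sum_lc_lH_l(v)$. Then $F(0)=0$. Since $c_l/c_1^0=O(h)$ for $l\ge2$, (S.3) shows that the Jacobian of $F$ is $J+O(h)$ throughout the ball.

Take $\delta\psi=\kappa''h^m$ with $\kappa''>0$ small. The map $\xi\mapsto\xi-J^{-1}\{F(\xi)+\delta\psi\,g\}$ is a contraction of the ball into itself. At its fixed point, $\delta b=0$ exactly and $\delta\theta=S_K\kappa''h^m$. ∎

**Lemma S.3.** *If Lemma S.1(b) holds at $p$, then any two members of $\mathcal P_K(q,\eta)$ satisfy $|\theta-\theta'|\lesssim\|P-P'\|+\eta^r$.*

*Proof.* It suffices to show that $|\delta\psi|\lesssim\|\delta b\|+\eta^r$. In the first sum of (S.4), the terms with $l\ge r$ are $O(\eta^r)$. Let $\sigma=\max_l|c_l'|\le3\eta$, and let $\Lambda>3^K$ be a constant chosen below.

Suppose first that $\sigma\le\Lambda\eta^{r-2}$. The last sum in (S.4) is then $O(\Lambda\eta^r)$. The claim follows for small $\eta$ from the independence of $g,e_1,\dots,e_{r-1}$.

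Otherwise, there is $j$ with $1\le j\le r-3$ and $\Lambda\eta^{j+1}<\sigma\le\Lambda\eta^j$. For $l>j$,
$$|c_l'|\le(3\eta)^{j+1}\le3^K\sigma/\Lambda<\sigma.$$
Thus $a=(c_1',\dots,c_j')/\sigma$ has maximum norm one. In the last sum of (S.4), the terms with $i\ge r-j$ are $O(\sigma\eta^{r-j})=O(\Lambda\eta^r)$.

What remains is a linear combination with coefficients $\delta\psi$, $\delta c_l$ $(l<r)$ and $-\sigma\delta v_i$ $(i<r-j)$. Its vectors are within $O(\eta^2+1/\Lambda)$ of those in Lemma S.1(b). By compactness, the least singular value of the latter is bounded away from zero over all $j$ and all $a$ of norm one. Choosing $\Lambda$ large and then $\eta$ small preserves such a bound and proves the claim. ∎

## S3 Proof of theorems

### S3.1 Proof of Theorem 1

(i) For $j=0,\dots,K$, let $z_j=\cosh\eta-\sinh\eta\cos(j\pi/K)\in[e^{-\eta},e^\eta]$. Lagrange interpolation gives weights $\ell_j$, of sign $(-1)^j$, with $\sum_j\ell_jQ(z_j)=Q(0)$ for every polynomial $Q$ of degree at most $K$. Taking $Q(z)=T_K\{(\cosh\eta-z)/\sinh\eta\}$ shows that $\sum_j|\ell_j|=T$, where $T=T_K(\coth\eta)$.

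Let $\mu$ put mass $|\ell_j|/T$ at $C=\log z_j$, with $Y=1$ exactly when $j$ is even. Then $E_\mu\{(2Y-1)Q(e^C)\}=Q(0)/T$.

The respondents to call $K+1-t$ have density proportional to $e^CL_{t-1}$. This is a polynomial in $e^C$ of degree at most $K$ with no constant term. So every call has turnout $1/2$, whereas $2\psi-1=1/T$. Replacing $Y$ by $1-Y$ preserves $P$ and changes $\theta$ by $S_K/T$.

(ii) Take $K=2$, and let $P_k(y)$ be the outcome law among respondents to call $k$. Under SOR, $P_1(y)\propto P_2(y)/\{1-\pi_2(y)\}$, where $\pi_2$ is the second-call propensity. The SOR fit therefore solves
$$1-\pi_2(y)=\lambda P_2(y)/P_1(y),\qquad\sum_yP_2(y)/\pi_2(y)=1/q_2.$$
As $\lambda$ increases from zero over the range where both propensities are positive, the sum increases from one to infinity. So the fit exists and is unique.

Under Assumption 1, the density of first-call respondents relative to second-call respondents is proportional to $1+e^{\alpha_2+C}$. Hence $P_2(y)/P_1(y)=1+O(\eta)$, and $\pi_2(1)-\pi_2(0)=O(\eta)$. Since $q_2$ lies between these two propensities, the fitted log odds ratio is $O(\eta)$. The fit thus belongs to $\mathcal P_2(q,O(\eta))$, with a factor that is a function of $Y$. Mark its quantities by a star.

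By (S.2), $b=(\psi+c_1)e_1+(c_2-\psi)e_2+O(\eta^3)$. Since $b=b^*$,
$$\psi^*-\psi=c_2^*-c_2+O(\eta^3)=O(\eta^2),\qquad c_1^*-c_1=O(\eta^2).$$
Let $d=E_\mu(\epsilon\mid Y=1)-E_\mu(\epsilon\mid Y=0)$ and $\sigma_y^2=\operatorname{var}_\mu(\epsilon\mid Y=y)$. Then
$$c_1=\psi(1-\psi)d,\qquad c_2=\psi(1-\psi)(\sigma_1^2-\sigma_0^2)+(1-2\psi)c_1d.$$
The fit has $\sigma_y^*=0$, and $d,d^*=O(\eta)$. Furthermore,
$$c_1d-c_1^*d^*=(c_1-c_1^*)(d+d^*)+dd^*\{\psi^*(1-\psi^*)-\psi(1-\psi)\}=O(\eta^3).$$
It follows that
$$\theta_{\rm sor}-\theta=S_2\,\psi(1-\psi)(\sigma_0^2-\sigma_1^2)+O(\eta^3).$$

The range of $\epsilon$ has length at most $2\eta+O(\eta^2)$, so $0\le\sigma_y^2\le\eta^2+O(\eta^3)$. This proves the upper bound. By (i), every function of $P$ has worst-case error at least $S_2/\{2T_2(\coth\eta)\}=S_2\eta^2/4+O(\eta^4)$. ∎

### S3.2 Proof of Theorem 2

Lemma S.1(a) and Lemma S.2 with $m=r$ give $W_K\gtrsim\eta^r$, and hence the lower bound on $\mathcal R_K$. Lemma S.3 gives $W_K\lesssim\eta^r$.

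Let $P'$ be the observed law of the minimum distance fit. Then $d=\|P'-P\|\le2\|\hat P-P\|+1/n$. If $d$ is below a small constant, the fitted yields are within $O(d)$ of $q$. Run (S.1) with the fitted $\mu$ and the true yields. This changes the fitted law and turnout by $O(d)$, because the $\zeta_t$ are bounded away from zero.

Lemma S.3 now gives $|\hat\theta-\theta|\lesssim d+\eta^r$. For larger $d$ this inequality is trivial. Finally, $E(d)\lesssim n^{-1/2}$. ∎

### S3.3 Proof of Theorem 3

For functions on $\{0,\dots,K\}$, define $(Du)(t)=\{u(t+1)-u(t)\}/p_{t+1}$. Then $De_l=e_{l-1}$, with $e_0=1$, and $Dg=1-g$.

(i) Conditioning on call $K-t$ gives $b(t+1)=p_{t+1}\bar y_{K-t}+(1-p_{t+1})b(t)$. That is, $\bar y_{K-t}=\{(1+D)b\}(t)$. Reversing the index turns $\nabla$ into $-D$. Since $b(0)=0$ and $(D^Kg)(0)=(-1)^{K-1}$, the second sum in (1) telescopes:
$$\sum_{j=0}^{K-1}(\nabla^j\bar y)_K=(-1)^{K-1}(D^Kb)(0)=\psi+(-1)^{K-1}\operatorname{cov}_\mu\{Y,(D^KL)(0)\}.$$
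We show that $(D^KL)(0)=O(\eta^K)$ uniformly.

The sequence $p_1,\dots,p_{K-1}$ is geometric with some ratio $\rho>0$. So $x_t=p_1+\dots+p_t$ satisfies $x_{t+1}=p_1+\rho x_t$ for $t\le K-2$. On this range,
$$(Dx^d)(t)=\sum_{u=0}^{d-1}x_{t+1}^u\,x_t^{d-1-u}$$
is a polynomial in $x_t$ of degree exactly $d-1$. Thus $D$ maps the polynomials in $x_t$ of degree at most $d$ onto those of degree at most $d-1$.

Write $\epsilon=hU$ with $h=3\eta$ and $|U|\le1$. Holding the law of $U$ fixed, expand $L_t$ in powers of $h$. The Taylor remainders are uniform, by smoothness of the $H_l$. From (S.1),
$$(DL)(t)=hL_t\,\frac{U-E_\mu(UL_t)}{1+hE_\mu(UL_t)},\qquad 0\le t\le K-1.\tag{S.7}$$

We claim that for $t\le K-1$, the coefficient of $h^d$ in $L_t$ is a polynomial in $x_t$ of degree at most $d$, with coefficients free of $t$. This is clear for $d=0$. If it holds below $d$, then (S.7) shows that the coefficient of $h^d$ in $DL$ is a polynomial of degree at most $d-1$. The mapping property of $D$, whose kernel consists of the constants, gives the claim for $d$.

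Consequently $D^{K-1}$ annihilates the coefficients of $h,\dots,h^{K-1}$ in $DL$. Hence $\theta_{\rm ext}-\theta=O(\eta^K)$.

The functional (1) is Lipschitz near the compact set of observed laws with yields $q$. After truncation, $|\hat\theta_{\rm ext}-\theta|\lesssim\|\hat P-P\|+\eta^K$. Lemma S.2 with $m=K$ gives the lower bound.

(ii) Dropping the last call gives $W_K\le W_{K-1}\lesssim\eta^{K-1}$. For the lower bound, (S.3) gives
$$w_{1,2}=e_2+3e_3+G,\qquad G(t)=\sum_{s<u\le t}p_s^2p_u,\qquad(D^2G)(t)=p_{t+1}.\tag{S.8}$$
Here $p_2,\dots,p_{K-1}$ is geometric with some ratio $\rho$, and $p_2\ne\rho p_1$. For $0\le t\le K-2$,
$$p_{t+1}=p_2+(\rho-1)\{e_1(t)-p_1\}+(\rho p_1-p_2)1(t=0).$$
Since $K-2\ge2$, applying $D^{K-2}$ leaves only the last term:
$$(D^KG)(0)=(\rho p_1-p_2)(-1/p_1)^{K-2}\ne0.$$
As $D^K$ annihilates $\mathcal E_{K-1}$, we have $w_{1,2}\notin\mathcal E_{K-1}$. Lemma S.2 applies with $m=K-1$. The equivalence follows from (i) and from applying this result to the first call that breaks the progression.

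(iii) The upper bound follows from (i) applied to the first three calls.

Under (2), for $t\le K-2$,
$$p_{t+1}=\bar q-\lambda\{1-g(t)\},\qquad\lambda=\bar qS_\infty/S_K>0.$$
By (S.8), $D^2(G-\bar qe_2-\lambda g)=0$. The function in parentheses vanishes at zero, so it is a multiple of $e_1$. Therefore
$$g=\beta_1e_1+\beta_2e_2+\beta_3e_3+\beta_4w_{1,2}$$
for constants $\beta_1,\dots,\beta_4$.

Perturb the base population in the proof of Lemma S.2 by
$$\delta\psi=\kappa''h^3,\qquad\delta c_l=-\beta_l\,\delta\psi\ \ (l\le3),\qquad\delta v_2=\beta_4\,\delta\psi/c_1^0.$$
For small $\kappa''$ this satisfies (S.6). Equation (S.4) gives $\delta b=O(h^4)$, so $\delta\theta\asymp h^3$.

All observed probabilities are bounded away from zero, and hence $\mathrm{KL}(P,P')=O(h^8)$. The two-point bound gives $\mathcal R_K\gtrsim\eta^3$ for $n\le\eta^{-8}$. Taking $n=\lfloor\eta^{-8}\rfloor$ and $\eta\to0$ rules out every $s>3$. ∎

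### S3.4 Proof of Theorem 4

**Parameterization.** Let $m=\lfloor K/2\rfloor$, $\nu_y=f(Y=y,R_K=0)$ and $\bar z_y=E_\mu(e^{\gamma y+C}\mid Y=y)$. In this proof, put
$$z_y=\frac{\bar z_y}{\bar z_0},\quad a_t=e^{\alpha_{K+1-t}}\bar z_0,\quad\epsilon=\frac{e^{\gamma Y+C}}{\bar z_Y}-1,\quad v_{y,i}=E_\mu(\epsilon^i\mid Y=y).$$
Let $e_{y,i}(t)$ be the elementary symmetric polynomials in $p_{y,s}=a_sz_y/(1+a_sz_y)$, $s\le t$. Then
$$N_y(t):=f(Y=y,R_{K-t}=0)=\nu_y\prod_{s\le t}(1+a_sz_y)\Big\{1+\sum_{i\ge2}v_{y,i}\,e_{y,i}(t)\Big\}.$$

The observed law is linearly equivalent to the vector $\Phi\in\mathbb R^{2K+1}$ with entries $\nu_0+\nu_1$ and $N_y(t)-\nu_y$, $1\le t\le K$. This vector is a smooth function of $\phi=(\nu_0,\nu_1,z_1,a_1,\dots,a_K)$ and the $v_{y,i}$. Turnout equals $\nu_1$ plus an entry of $\Phi$.

**The derivative.** At $v=0$, a vector in the kernel of the derivative of $\Phi$ satisfies $\delta\nu_0=-\delta\nu_1$ and $\delta\log N_y(t)=\delta\nu_y/N_y(t)$. Take the increment from $t$ to $t+1$ and divide by $p_{y,t+1}$:
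$$\delta\log a_{t+1}+\delta\log z_y+\sum_i\delta v_{y,i}\,e_{y,i-1}(t)=-\delta\nu_y/N_y(t).$$
Subtracting the equation for $y=0$ from that for $y=1$ gives, for $0\le t\le K-1$,
$$\delta\log z_1+\sum_i\{\delta v_{1,i}\,e_{1,i-1}(t)-\delta v_{0,i}\,e_{0,i-1}(t)\}+\delta\nu_1\Big\{\frac1{N_0(t)}+\frac1{N_1(t)}\Big\}=0.\tag{S.9}$$
If the variations appearing in (S.9) vanish, then so do $\delta\nu_0$ and all $\delta a_t$.

We claim that at almost every $(\theta^0,\gamma^0,\alpha^0)$, with $C=0$, both of the following families are linearly independent on $\{0,\dots,K-1\}$:

- (A) $1$, $e_{0,1},\dots,e_{0,m}$, $e_{1,1},\dots,e_{1,K-m-1}$;
- (B) $1/N_0+1/N_1$, $1$, $e_{0,1},\dots,e_{0,m-1}$, $e_{1,1},\dots,e_{1,m-1}$.

Their Gram determinants are analytic in the parameters, so one example suffices. Take $z_1\ne1$, and $a_t=a$ for all $t$ except $a_{m+1}=a'\ne a$. With $\pi_y=az_y/(1+az_y)$,
$$\frac{e_{y,u}(t)}{\pi_y^u}=\binom tu+\lambda_y1(t>m)\binom{t-1}{u-1},\qquad1+\lambda_y=\frac{a'(1+az_y)}{a(1+a'z_y)}.$$
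In particular, $\lambda_0\ne\lambda_1$.

Consider a vanishing combination of (A), with coefficients $\beta_{y,u}$ on these normalized vectors. On $0\le t\le m$ it is a polynomial of degree at most $m$. So the coefficient of $1$ is zero and $\beta_{0,u}=-\beta_{1,u}$, with absent coefficients read as zero. At the remaining $K-m-1$ points,
$$(\lambda_1-\lambda_0)\sum_{u=1}^{K-m-1}\beta_{1,u}\binom{t-1}{u-1}=0.$$
This polynomial has degree at most $K-m-2$, so all coefficients vanish.

For (B), take the ordinary $m$th difference at zero. It equals $\sum_y(-\pi_y)^m/\nu_y\ne0$ for the first vector and zero for the others. The others form a subfamily of (A). This proves the claim.

**Upper bound.** By (B), the derivative of $\Phi$ in $\phi$ and $(v_{y,i})_{2\le i\le m}$ is injective at the base point. So $\Phi$ has a Lipschitz inverse in these variables on a neighborhood of that point. For small $\mathcal N$ and $\eta$, this neighborhood covers the whole class. The higher moments change $\Phi$ by $O(\eta^{m+1})$. Hence any two members satisfy
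$$|\theta-\theta'|\lesssim\|P-P'\|+\eta^{m+1}.$$
This bounds $W_K$, and minimum distance estimation over the class bounds $\mathcal R_K$.

**Lower bound.** By (A), the derivative of $\Phi$ is invertible in the $2K+1$ variables
$$\nu_0,\ z_1,\ a_1,\dots,a_K,\ v_{0,2},\dots,v_{0,m+1},\ v_{1,2},\dots,v_{1,K-m}.$$
By the implicit function theorem, uniformly near the base point, a small change $\delta\nu_1$ can be offset exactly by changes of size $O(|\delta\nu_1|)$ in these variables.

Start from the base value of $\phi$, with $C=\log(1+hU)$, $h=\eta/2$, and $U$ uniform on $[-1,1]$ under $\mu$ given each outcome. Rescale $(\nu_0,\nu_1)$ by a factor $1+O(h^2)$ so that the total mass is one. Take $\delta\nu_1=\kappa h^{m+1}$.

The moments that must change have order at most $m+1$. For small $\kappa$, the required changes are realized by adding small polynomials to the two densities of $U$, preserving their masses and means. The total mass is a function of $\Phi$ and so remains one. For small $\eta$, both populations have parameters in $\mathcal N$. They have the same observed law, and their turnouts differ by $\kappa h^{m+1}$. ∎
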